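# Metamers of the neural response

Claude

*Autonomous unpublished manuscript*

**Abstract**

The neural response of Smale, Rosasco, Bouvrie, Caponnetto and Poggio determines a string up to reversal and a checkerboard pattern, given enough layers and templates. We solve the corresponding problem for images. For continuous grey scale images on a disc, we find all pairs that have the same response in every architecture of nested discs. Apart from rotations and reflections there is one source of ambiguity: a pattern of parallel curves can be bent without changing the response. For instance, concentric rings cannot be told from straight stripes. A generic image is determined up to rotation and reflection.

## 1 Introduction

The aim of this paper is to find all pairs of images that the neural response cannot tell apart. The neural response [14] is built by alternating template matching with max pooling over translations. On discs it is invariant under rotations and reflections, although no rotation is ever pooled over [14, Corollary 3.2]. For strings the analogous invariance has a converse: in the exhaustive architecture, two strings with the same response are equal, are reversals of one another, or form a checkerboard pair [14, Theorem 4.1]. We ask what takes the place of the checkerboard for images.

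As in the string case, the first layer compares single points and we allow arbitrarily many layers and templates. Borrowing a word from vision science [7], we call two images *metamers* if they have the same response in every architecture of nested discs. The answer, Theorem 3.1, is in terms of *gratings*, which are images constant along a family of parallel curves. The response of a grating records the sequence of grey levels met in crossing the curves, and nothing else. In general, two metamers agree on a star-shaped region after one rotation or reflection, and the rest of the disc is covered by gratings with matching sequences. This condition is also sufficient. The images are only assumed to be continuous.

Invariance of the neural response was studied further in [4], and discrimination of strings in [3]. Selectivity or recovery results are known for representations that average over a group [1], for a single pooling layer [5], and for kernel networks with linear pooling [2]. We know of no earlier description of the planar images confused by a max pooling hierarchy.

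The nearest geometric results concern decompositions of a space into equidistant sets. Their members have positive reach [9], the discrete ones are related to orbifold coverings [10], and those of the whole plane have recently been classified [15]. These results guided ours, but they do not apply directly. Each pooling step uses up part of the receptive field, so we face a family of decompositions indexed by a radius, none of which need be equidistant. Example 3.2 shows that this changes the answer.

Section 2 sets up the model, and Section 3 states the classification. In Section 4 we show that max pooling gives access to distances and gradients. Section 5 proves a rigidity theorem in every dimension. Section 6 analyzes gratings and completes the proof. Section 7 treats generic images and single architectures.

## 2 The Neural Response on Discs

### 2.1 Preliminaries

Let $B(x,r)$ be the closed ball in $\mathbb R^d$, and let $B_r=B(0,r)$. The main case is $d=2$, and we speak of discs throughout. Let $\mathrm{Im}(r)$ be the space of continuous functions $B_r\to[0,1]$ with the uniform norm, so that $\mathrm{Im}(0)=[0,1]$. The *patches* of $f\in \mathrm{Im}(R)$ are
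$$f_{x,r}(a)=f(x+a),\qquad a\in B_r,\quad |x|+r\le R.$$
The model is specified by:

- an *architecture* $0=r_1<\dots<r_n=R$, whose *mesh* is $\max_m (r_{m+1}-r_m)$;
- a continuous reproducing kernel $\widehat K_1:[0,1]^2\to(0,1]$ that equals $1$ exactly on the diagonal, such as the Gaussian kernel;
- for each $m$, a probability measure $\mu_m$ of full support on $\mathrm{Im}(r_m)$, such as a dense sequence of templates with positive weights.

**Definition 2.1** ([14]). The neural response and derived kernel on $\mathrm{Im}(r_{m+1})$ are
$$N_{m+1}(f)(t)=\max_{|a|\le r_{m+1}-r_m}\widehat K_m(f_{a,r_m},t),\qquad \widehat K_{m+1}(f,g)=\langle \widehat N_{m+1}(f),\widehat N_{m+1}(g)\rangle_{L^2(\mu_m)},$$
where $t\in\mathrm{Im}(r_m)$ and $\widehat N=N/\|N\|_{L^2(\mu_m)}$.

By induction, $N_m$ and $\widehat K_m$ are jointly continuous and positive. We say that $f,g$ *have the same response* if $\widehat K_n(f,g)=1$. The next lemma is essentially [14, Proposition 4.1].

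**Lemma 2.1.** *$\widehat K_{m+1}(f,g)=1$ if and only if each patch of $f$ of radius $r_m$ has the same response as some such patch of $g$, and vice versa.*

*Proof.* If $\widehat K_m(p,q)=1$ then $\widehat K_m(p,\cdot)=\widehat K_m(q,\cdot)$. This gives sufficiency. Conversely, $\widehat K_{m+1}(f,g)=1$ makes $N_{m+1}(f)$ and $N_{m+1}(g)$ proportional almost everywhere, hence everywhere. Both have maximum $1$, so they are equal. Now evaluate them at the patches of $f$ and $g$. □

In particular, having the same response does not depend on the choice of $\widehat K_1$ or $\mu_m$, and images with the same response have the same range.

### 2.2 Metamers

**Definition 2.2** (Metamers). Images $f,g\in\mathrm{Im}(R)$ are *metamers*, written $f\approx g$, if they have the same response in every architecture.

We study this relation through a version of bisimulation (see [8]).

**Definition 2.3** (Matching). A *matching* is a symmetric set $Z$ of pairs of images of equal radius with two properties:

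- if $(f,g)\in Z$ has radius $0$, then $f=g$;
- if $(f,g)\in Z$ has radius $r$ and $|a|\le s\le r$, then $(f_{a,r-s},g_{b,r-s})\in Z$ for some $b$ with $|b|\le s$.

It suffices to check the second property for $s$ below some fixed $s_0>0$, since a long step splits into short ones.

**Proposition 2.1.** *The relation $\approx$ is the largest matching. Moreover, suppose that $f^k\to f$ and $g^k\to g$ in $\mathrm{Im}(R)$, and that $(x_k,y_k,\rho_k)\to(x,y,r)$. If $f^k_{x_k,\rho_k}$ and $g^k_{y_k,\rho_k}$ have the same response in architectures whose mesh tends to $0$, then $f_{x,r}\approx g_{y,r}$.*

*Proof.* Every matching is contained in $\approx$, by Lemma 2.1 and induction on the number of layers. Let $Z$ consist of all limit pairs $(f_{x,r},g_{y,r})$ as in the statement. It contains $\approx$, so it is enough to show that $Z$ is a matching.

If $r=0$ then $f(x)=g(y)$, because the approximating patches have equal ranges. Now let $|a|\le s\le r$. Choose a radius $\rho_k'$ of the $k$-th architecture with $\rho_k'\to r-s$, and choose $a_k\to a$ with $|a_k|\le\rho_k-\rho'_k$. Split $a_k$ into collinear steps, one for each intermediate layer. Lemma 2.1 then gives $b_k$ with $|b_k|\le\rho_k-\rho_k'$ such that $f^k_{x_k+a_k,\rho_k'}$ and $g^k_{y_k+b_k,\rho'_k}$ have the same response. Any limit point of $(b_k)$ serves as $b$. □

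Thus limits of metamers are metamers. The pairs $(f,f\circ O)$ with $O\in O(d)$ form a matching, which recovers the invariance $f\approx f\circ O$.

## 3 Discrimination Properties

In this section $d=2$. We write $d_A$ for the distance to a closed set $A$.

### 3.1 Gratings

A *phase* is a $C^1$ function $u$ with $|\nabla u|=1$ on an open set. It is locally $1$-Lipschitz and grows at unit speed along its gradient lines. These lines are therefore straight, and the level curves of $u$ are parallel.

**Definition 3.1** (Ruling). A *ruling* of an open set $W$ consists of a discrete, relatively closed set $P\subset W$ of *foci* and a line field $\ell$ on $W\setminus P$ such that:

- near each point of $W\setminus P$, the field $\ell$ is spanned by the gradient of a phase;
- near each focus $c$, it is spanned by $\nabla d_M$ off $M$, where $M$ is either $\{c\}$ or a $C^{1,1}$ arc ending at $c$.

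A *leaf* is a connected $C^1$ curve in $W\setminus P$ orthogonal to $\ell$. A segment is *normal* if its interior lies in $W\setminus P$ and is tangent to $\ell$.

The two kinds of foci look like the whorl and the loop of a fingerprint. At a whorl the curves $\{d_M=t\}$ are circles about $c$. At a loop, $M\setminus\{c\}$ is a leaf, and $\{d_M=t\}$ consists of two parallels to $M$ joined by a half circle about $c$. The normal to $M$ at a nearby point other than $c$ misses $c$, because short chords of $M$ are almost tangent to it. This gives the following fact.

**(F)** *Suppose a normal segment ends at a focus $c$, and $y\ne c$ is a point of it close to $c$. Then $d_M(y)=|y-c|$, and $y$ lies on a leaf that is an arc of a circle about $c$.*

For $f\in\mathrm{Im}(R)$ define the open set
$$W_f=\{x: |x|<R,\ f\text{ is not constant on }B(x,R-|x|)\}.$$

**Definition 3.2** (Grating). The image $f$ is a *grating* if $W_f$ has a ruling such that $f$ is constant on every leaf.

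Constant images, including those of radius $0$, are gratings. If a grating is not constant then $0\in W_f$, and we can choose a maximal normal segment $I$ containing $0$. Each endpoint of $I$ is a focus or lies outside $W_f$. Let $\gamma:\mathbb R\to I$ travel back and forth along $I$ at unit speed, with $\gamma(0)=0$.

**Definition 3.3** (Profile). The *profile* of the grating $f$ is the function $\phi(t)=f(\gamma(t))$, $|t|\le R$, taken up to the reversal $t\mapsto-t$. The profile of a constant image is that constant.

Proposition 6.1 will show that the profile is independent of the choices made. Turning back at a point $z\notin W_f$ gives the same values as going straight on, since $f$ is constant on $B(z,R-|z|)$.

### 3.2 The Classification

**Theorem 3.1.** *Two images $f,g\in\mathrm{Im}(R)$ are metamers if and only if one of the following holds.*

1. *They are gratings with the same profile.*
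2. *There are $O\in O(2)$ and an open set $\Omega\subset B_R$, star-shaped about $0\in\Omega$, such that $f=g\circ O$ on $\Omega$, and for every $x\in\partial\Omega$ the patches of $f$ and $g\circ O$ on $B(x,R-|x|)$ are gratings with the same profile.*

The discs in the second case cover $B_R\setminus\Omega$. So, apart from the orientation of the whole image, the response can lose only the shape of the curves in a grating. The proof occupies Sections 4–6.

**Example 3.1.** If $u$ is a phase on a neighborhood of $B_R$, then $\phi\circ u$ is a grating with profile $\phi(u(0)+t)$. Hence $\phi(x_1)$ is a metamer of $\phi\circ u$ whenever $u(0)=0$, and such phases form an infinite dimensional family. The image $\phi(|x|)$ has profile $\phi(|t|)$. Therefore
$$\cos^2(\omega|x|)\approx\cos^2(\omega x_1)\qquad\text{for every }\omega.$$

**Example 3.2.** Let $R=1$, let $A$ be the ray $\{(-2,t):t\le\frac12\}$, and let $u=d_A-2$. This phase equals $x_1$ where $x_2\le\frac12$, and its level curves are circular elsewhere. Let $\beta$ be continuous, with values in $[0,\frac14]$ and support in $B(p,\frac1{10})$, where $p=(0,-\frac45)$. Put
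$$f=\tfrac15(2+x_1)+\beta,\qquad g=\tfrac15(2+u)+\beta .$$
The ellipse $\Omega=\{|x|+|x-p|<\frac{11}{10}\}$ lies in $B_1\cap\{x_2<\frac12\}$. For $x\in\partial\Omega$, the function $\beta$ vanishes on $B(x,1-|x|)$. By Example 3.1 the second case of the theorem applies, so $f\approx g$ for every $\beta$. The two images are not congruent, since only $f$ is affine outside a disc of radius $\frac1{10}$.

**Remarks**

- The sufficiency in Lemma 2.1 uses nothing about the templates. Metamers therefore have the same response for every choice of templates, including finite or learned ones.
- The theorem concerns max pooling over discs with a pointwise first layer. Averaging behaves differently: the metamers $|x|^2$ and $x_1^2$ on $B_1$ have different means.

## 4 Features

Here and in Section 5 the dimension $d$ is arbitrary. Fix one or two images in $\mathrm{Im}(R)$, and let $X$ be the disjoint union of their domains. Norms, discs and distances are taken within one copy of $B_R$. Put $X_r=\{x\in X:|x|\le R-r\}$.

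For $x,y\in X_r$, write $x\sim_r y$ if the patches of radius $r$ at $x$ and $y$ are metamers. By Proposition 2.1 this relation is closed, jointly in $(x,y,r)$, and
$$x\sim_r y,\quad |x'-x|\le s\le r\quad\Longrightarrow\quad x'\sim_{r-s}y'\ \text{ for some } y'\in B(y,s).\tag{1}$$

**Definition 4.1** (Feature). A *feature of radius $r$* is a continuous function on $X_r$ that is constant on the classes of $\sim_r$. It is *smooth* if it is $C^1$ in the interior of $X_r$.

The grey level is a feature of radius $0$. Features of radius $r$ separate the classes of $\sim_r$, because a derived kernel evaluated against a fixed patch is a feature. By (1), the dilation and erosion
$$D_su(x)=\max_{B(x,s)}u,\qquad E_su(x)=\min_{B(x,s)}u$$
send features of radius $r$ to features of radius $r+s$.

Our first lemma fails for strings, as the checkerboard shows. It rests on the idempotence of the closing operation of mathematical morphology [13].

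**Lemma 4.1.** *If $x\sim_{r'}y$ and $r<r'$, then $x\sim_r y$. Thus a feature restricts to a feature of any larger radius.*

*Proof.* Let $u$ be a feature of radius $r$, and let $s=(r'-r)/2k$. We have $E_sD_sv\ge v\ge D_sE_sv$ for every $v$, wherever these are defined. Hence $D_sE_sD_s=D_s$. On $X_{r'}$, the function $E_sD_su$ therefore equals $(E_sD_s)^ku$, which is a feature of radius $r'$. As $k\to\infty$ it converges to $u$. So $u(x)=u(y)$. □

**Lemma 4.2.** *If $r<r'\le R$, every feature $u$ of radius $r$ is a uniform limit on $X_{r'}$ of smooth features of radius $r'$.*

*Proof.* Put $\eta=(r'-r)/2$ and
$$u_\lambda=\min_{0\le s\le\eta}\Big(E_su+\frac{s^2}{2\lambda}\Big),\qquad S_\lambda u=\max_{0\le s\le\eta}\Big(D_su_\lambda-\frac{s^2}{\lambda}\Big).\tag{2}$$
By Lemma 4.1, $S_\lambda u$ is a feature of radius $r'$. Lasry and Lions [11] proved that, for $u$ bounded and uniformly continuous on $\mathbb R^d$, the function
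$$x\mapsto\sup_z\inf_y\Big(u(y)+\frac{|y-z|^2}{2\lambda}-\frac{|z-x|^2}{\lambda}\Big)$$
is $C^{1,1}$ and converges uniformly to $u$ as $\lambda\to0$. Apply this to an extension of $u$ from each copy. For small $\lambda$ only $|y-z|\le\eta$ and $|z-x|\le\eta$ matter, so the function equals $S_\lambda u$ on $X_{r'}$. □

**Lemma 4.3.** *If $u,v$ are smooth features of radius $r$, then $\langle\nabla u,\nabla v\rangle$ is a feature of every radius $r'>r$.*

*Proof.* On $X_{r'}$ we have $|\nabla u|=\lim_{s\to0}(D_su-u)/s$. Use Lemma 4.1 and polarization. □

Let $A\subset X_r$ be a closed union of classes of $\sim_r$. We say that $x$ *sees* $A$ if $|x|+d_A(x)+r<R$.

**Lemma 4.4.** *(a) For $0\le s\le R-r$, the function $\min(d_A,s)$ is a feature of radius $r+s$.*

*(b) Suppose that $x$ sees $A$, and that $y$ is interior to a shortest segment from $x$ to $A$. Then some smooth feature of radius less than $R-|y|$ has a nonzero gradient at $y$, parallel to this segment.*

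*Proof.* (a) If $x\sim_{r+s}y$ and $t=d_A(x)\le s$, then $x\sim_{r+t}y$, and (1) gives $d_A(y)\le t$. Now interchange $x$ and $y$.

(b) Let $x^*\in A$ be the end of the segment. The point $y$ also sees $A$. Moving $x$ towards $y$, we may therefore assume that $s=d_A(x)$ satisfies $|y|+s+r<R$. The feature $u=\min(d_A,s)$ lies between
$$h_-=s-|\cdot-x|\quad\text{and}\quad h_+=|\cdot-x^*|.$$
These functions have the same value and the same unit gradient at $y$. Near $y$, for small $t$, we have $D_th_\pm=h_\pm+t$ and $E_th_\pm=h_\pm-t$. If $\eta$ is small and $\lambda\le\eta$, formula (2) gives $S_\lambda h_\pm=h_\pm-\lambda/4$ near $y$. Since $S_\lambda$ preserves order, $\nabla S_\lambda u(y)=\nabla h_\pm(y)$. □

## 5 Rigidity of the Neural Response

We show that, where features can serve as coordinates, metamers differ by a single isometry.

**Definition 5.1** (Anchor). An *anchor* of $f\in\mathrm{Im}(R)$ is a pair $(z,r)$ with $|z|+r<R$ such that patches $f_{z',r}$ at distinct points $z'$ of some neighborhood of $z$ are never metamers. The image is *anchored* if it has an anchor.

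An image with an anchored patch is itself anchored.

**Lemma 5.1.** *The patch of radius $\rho$ at $x\in X_\rho$ is anchored if and only if, for some $z,r$ with $|z-x|+r<\rho$, there are $d$ smooth features of radius $r$ with independent gradients at $z$. A metamer of an anchored image is anchored.*

*Proof.* Sufficiency follows from the inverse function theorem. Conversely, take an anchor $(z,r)$ with its neighborhood $Q$. Choose $r'>r$ and shrink $Q$ so that $|z'-x|+r'<\rho$ on $Q$. Let $k$ be the largest number of smooth features of radius $r'$ with independent gradients at a point of $Q$. Near such a point they define a submersion with connected fibers, and by maximality all smooth features of radius $r'$ are constant on these fibers. By Lemma 4.2 so are all features of radius $r$. Each fiber thus lies in one class of $\sim_r$, which forces $k=d$.

Finally, suppose $x\sim_\rho y$ and the gradients are independent at $z$. By (1) there is $w$ with $|w-y|\le|z-x|$ and $w\sim_{\rho-|z-x|}z$. By Lemma 4.3 the gradients have the same Gram matrix at $w$ as at $z$. □

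**Lemma 5.2.** *Suppose the patch of radius $\rho$ at $x_0$ is anchored. Then there are $\rho'<\rho$, a neighborhood $V$ of $x_0$, and a finite set $G$ of isometries of $\mathbb R^d$ such that $x\in V$ and $x\sim_{\rho'}y$ imply $y\in Gx$.*

*Proof.* Take $z,r$ and features $U=(u_1,\dots,u_d)$ as in Lemma 5.1. Choose $\epsilon>0$ and $\rho'$ so that $r'=r+2\epsilon$ satisfies $|z-x_0|+r'<\rho'<\rho$. Write $[z']$ for the class of $z'$ under $\sim_{r'}$. Let $U'$ be the Jacobian matrix of $U$, and let $\Gamma=U'U'^{\mathsf T}$.

Both $U$ and $\Gamma$ are constant on the compact set $[z]$. So $U$ is a local diffeomorphism at each point of $[z]$, and $[z]$ is finite. For $w\in[z]$, let $\sigma_w$ be the local diffeomorphism with $\sigma_wz=w$ and $U\circ\sigma_w=U$.

For $z'$ close to $z$, (1) and Lemma 4.1 give $w'\sim_{r+\epsilon}z'$ with $|w'-w|\le|z'-z|$. Then $w'=\sigma_wz'$ and $\Gamma(w')=\Gamma(z')$. Hence the derivative $U'(w')^{-1}U'(z')$ of $\sigma_w$ is orthogonal, and near $z$ the map $\sigma_w$ agrees with an isometry of $\mathbb R^d$.

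Since $\sim_{r'}$ is closed, every point of $[z']$ is close to $[z]$ when $z'$ is close to $z$. Thus
$$[z']\subset\{\sigma_wz':w\in[z]\}$$
for all $z'$ in some neighborhood $Q$ of $z$.

Shrink $Q$ and choose $V$ so that $|x-z'|<\rho'-r'$ on $V\times Q$. Let $x\in V$ and $x\sim_{\rho'}y$. By Lemma 4.4(a), $x$ and $y$ are equally far from $[z']$. So for each $z'\in Q$ there are $v,w\in[z]$ with
$$|\sigma_v^{-1}x-z'|=|\sigma_w^{-1}y-z'|.$$
Finitely many hyperplanes cannot cover $Q$, so $\sigma_v^{-1}x=\sigma_w^{-1}y$ for some $v,w$. Take $G=\{\sigma_w\sigma_v^{-1}\}$. □

Let $\Omega_f$ be the set of $x$ for which $f_{x,R-|x|}$ is anchored. It is the union, over all anchors $(z,r)$ of $f$, of the ellipsoids $\{|x|+|x-z|<R-r\}$. It is therefore open and, if nonempty, star-shaped about $0$.

**Theorem 5.1.** *If $f,g\in\mathrm{Im}(R)$ are metamers, there is $O\in O(d)$ such that*
$$f_{x,R-|x|}\approx g_{Ox,R-|x|}\qquad\text{for all }x\in\overline{\Omega_f}.$$
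*In particular $f=g\circ O$ on $\overline{\Omega_f}$.*

*Proof.* In each relation $x\sim_ry$ below, $x$ lies in the domain of $f$ and $y$ in that of $g$. We may assume that $\Omega_f$ is nonempty. There are four steps.

Step 1). Fix a compact set $C\subset\Omega_f$, star-shaped about $0$. Given $\epsilon>0$, call $(x,r)$ *admissible* if
$$d_C(x)<\epsilon\quad\text{and}\quad R-|x|-\epsilon<r\le R-|x|.$$
By Lemmas 5.2 and 4.1 and compactness, we can choose $\epsilon$ and a finite set $G$ of isometries so that admissible radii are positive and
$$(x,r)\text{ admissible},\quad x\sim_ry\quad\Longrightarrow\quad y\in Gx.\tag{3}$$

For distinct $\sigma,\sigma'\in G$, the set $\{x:\sigma x=\sigma'x\}$ is empty or a proper affine subspace. Let $\Sigma$ be the union of these sets. Call $x\in\Sigma$ *simple* if all those containing $x$ are one and the same hyperplane. In that case $\sigma'x=\sigma x$ forces $\sigma'\in\{\sigma,\sigma\tau\}$, where $\tau$ is the reflection in the hyperplane. The other points of $\Sigma$ lie in finitely many subspaces of $\Sigma$ of codimension at least two in $\mathbb R^d$.

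Step 2). Let $x_t$, $0\le t\le T$, be a unit speed segment with every $(x_t,r-t)$ admissible. Suppose that $x_0\sim_r\sigma x_0$ with $\sigma\in G$. If the segment misses $\Sigma$, we claim that
$$x_t\sim_{r-t}\sigma x_t\qquad\text{for }0\le t\le T.\tag{4}$$
The condition is closed in $t$, so it suffices to pass from $t$ to $t+s$ for all small $s>0$. By (1) and (3), $x_{t+s}\sim_{r-t-s}\sigma'x_{t+s}$ for some $\sigma'\in G$ with $|\sigma'x_{t+s}-\sigma x_t|\le s$. Then $|\sigma'x_t-\sigma x_t|\le2s$. Since $G$ is finite, for small $s$ this gives $\sigma'x_t=\sigma x_t$, and so $\sigma'=\sigma$.

Step 3). We show that (4) still holds if $x_0\notin\Sigma$ and the segment meets $\Sigma$ only at simple points. The crossings are then transversal. Suppose (4) holds up to a crossing $x_t$, with reflection $\tau$. For small $s>0$, put $x^+=x_{t+s}$ and $\rho=r-t-s$.

The segment from $x_{t-s}$ to $\tau x^+$ has length at most $2s$. It lies in $B(x_t,s)$ strictly on one side of the hyperplane, so it misses $\Sigma$. Step 2 applies to it when $s$ is small, and together with Lemma 4.1 gives
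$$\tau x^+\sim_\rho\sigma\tau x^+.\tag{5}$$
The argument of Step 2, applied at $x_t$, gives
$$x^+\sim_\rho\sigma x^+\quad\text{or}\quad x^+\sim_\rho\sigma\tau x^+.\tag{6}$$
Now apply (1) starting from the side of $g$. It gives $x'\in B(x_t,s)$ with $x'\sim_\rho\sigma x^+$. By (3), $\sigma x^+=\sigma'x'$ for some $\sigma'\in G$, and again $\sigma'x_t=\sigma x_t$. So $x'$ is $x^+$ or $\tau x^+$, that is,
$$x^+\sim_\rho\sigma x^+\quad\text{or}\quad\tau x^+\sim_\rho\sigma x^+.\tag{7}$$
If the second alternatives hold in both (6) and (7), then (5) and transitivity give $x^+\sim_\rho\sigma x^+$. So this relation holds in every case.

Step 4). Take points $p_j\notin\Sigma$ with $p_j\to0$. Since $0\sim_R0$, (1) and (3) give $p_j\sim_{R-|p_j|}\sigma p_j$ with $|\sigma p_j|\le|p_j|$. Passing to a subsequence, $\sigma\in G$ is independent of $j$. Then $\sigma\in O(d)$.

Given $x\in C$, choose $q_j\to x$ so that $[p_j,q_j]$ meets $\Sigma$ only at simple points. For each $j$, the excluded choices of $q_j$ lie in finitely many hyperplanes. At a point $q$ of this segment, the radius $R-|p_j|-|q-p_j|$ lies between $R-|q|-2|p_j|$ and $R-|q|$. Since $[0,x]\subset C$, all these pairs are admissible for large $j$. Step 3 and a passage to the limit give $x\sim_{R-|x|}\sigma x$.

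Finally, exhaust $\Omega_f$ by an increasing sequence of such sets $C$, and let $O$ be a limit point of the resulting maps $\sigma$. Closedness gives the first assertion, and Lemma 4.1 gives the second. □

In one dimension this shows that the checkerboard has no continuous analogue.

**Corollary 5.1.** *For $d=1$, metamers are equal up to reversal.*

*Proof.* By Lemmas 5.1 and 4.2, an image with no anchor is constant, and then its only metamer is itself. If $f$ is anchored, $\Omega_f$ is an interval about $0$, and $f=g\circ O$ on it. At each endpoint $x$, the patch $f_{x,R-|x|}$ has no anchor. It is therefore constant and equals its metamer $g_{Ox,R-|x|}$. □

## 6 Analysis of Gratings

We return to $d=2$. For a continuous $\phi:[-R,R]\to[0,1]$, let $\bar\phi(x)=\phi(x_1)$ be the corresponding pattern of straight stripes.

**Proposition 6.1.** *For $f\in\mathrm{Im}(R)$ the following are equivalent:*

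*(i) $f$ is a grating;*

*(ii) $f\approx\bar\phi$ for some $\phi$;*

*(iii) $f$ is not anchored.*

*The function $\phi$ in (ii) is unique up to reversal, and it is the profile of $f$.*

The implication (ii)⇒(iii) follows from Lemma 5.1, because $\bar\phi_{z,r}$ does not depend on $z_2$. For uniqueness, note that the patches of $\bar\phi$ are exactly the stripe patterns of the patches of $\phi$. By Lemma 2.1 and induction, $\bar\phi\approx\bar\psi$ if and only if $\phi\approx\psi$, and Corollary 5.1 applies.

The other two implications are proved next, with $X$ the domain of $f$.

### 6.1 Straightening a Grating

**Lemma 6.1.** *If $f$ is a grating, every leaf contained in $\{|x|<R-r\}$ lies in one class of $\sim_r$.*

*Proof.* Fix an architecture ending at $r$. We show by induction on $m$ that the response of $f_{x,r_m}$ is constant along leaves in $\{|x|<R-r_m\}$. For $m=1$ this is the definition of a grating. Assume it for $m$. Let $A\subset X_{r_m}$ be the closed set on which this response takes a given value, and put
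$$V=\{x:|x|+d_A(x)+r_m<R\}.$$

Step 1). We claim that for $x\in V\setminus A$, every shortest segment $[x,y]$ to $A$ is normal. Let $y_t$, $0\le t\le T$, be its point at distance $t$ from $y$. Then $d_A(y_t)=t$ and $y_t\in V$. For $t>0$ the patches of radius $r_m$ at $y$ and $y_t$ differ. Both lie in $B(y_t,R-|y_t|)$, and for small $t$ both lie in $B(y,R-|y|)$. So the whole segment lies in $W_f$.

Near $y$, let $u$ be a phase for the ruling with $u(y)=0$, or let $u=d_M$ if $y$ is a focus. By the inductive hypothesis and continuity, $\{u=0\}\subset A$ near $y$. Hence $d_A\le|u|$ near $y$. Since $u$ is $1$-Lipschitz there, $|u(y_t)|=t$ for small $t$. So an initial piece of the segment is normal, and for small $t>0$,
$$d_A\le t\ \text{ on every leaf through }y_t,\text{ near }y_t.\tag{8}$$

Gradient lines of a phase are straight, so the segment remains normal until it meets a focus. Property (8) persists as well. Indeed, within the domain of one phase, leaf points near $y_{t'}$ are joined to leaf points near $y_t$ by gradient lines of length $t'-t$.

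Suppose there is a first focus $c$ in the interior of the segment, and take $y_t$ shortly before it. By (F) and (8), there is a point $v\ne y_t$ with $|v-c|=|y_t-c|$ and $d_A(v)\le t$. Then $|x-v|<|x-c|+|c-v|=T-t$. This gives $d_A(x)<T$, a contradiction, and the claim follows.

Step 2). Consider a leaf in $V$. At a point $x\notin A$ of the leaf, $d_A$ is touched from above by $|\cdot-y|$, whose gradient is orthogonal to the leaf by Step 1. At points of $A$, the function $d_A$ is minimal. So the derivative of the Lipschitz function $d_A$ along the leaf vanishes wherever it exists, and $d_A$ is constant on the leaf.

Now take a leaf in $\{|x|<R-r_{m+1}\}$. Its closed subset $\{d_A\le r_{m+1}-r_m\}$ lies in $V$, so this subset is also open. It is therefore empty or the whole leaf. This holds for every $A$, and Lemma 2.1 completes the induction. □

*Proof of (i)⇒(ii).* We may assume $f$ is not constant. Let $I$, $\gamma$ and $\phi$ be as in Definition 3.3, and note that $|\gamma(t)|\le|t|$. Fix $R'<R$. We claim that there is $s_0>0$ such that, whenever $|t|+r\le R'$ and $s\le\min(s_0,r)$,
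$$x\in B(\gamma(t),s)\quad\Longrightarrow\quad x\sim_{r-s}\gamma(t')\ \text{ for some }t'\in[t-s,t+s].\tag{9}$$

By compactness it suffices to prove this for $t$ near a given $t_0\in[-R',R']$. Put $z=\gamma(t_0)$, and choose $r_0$ with $R'-|t_0|<r_0<R-|t_0|$. Define a $1$-Lipschitz function $u$ near $z$ as follows.

- If $z$ is interior to $I$, let $u$ be a phase for the ruling with $u(\gamma(t))=t-t_0$.
- If $z$ is a focus, let $u=d_M$. Then $u(\gamma(t))=|t-t_0|$ by (F).
- If $z\notin W_f$, let $u=|\cdot-z|$. Again $u(\gamma(t))=|t-t_0|$.

Points near $z$ with equal values of $u$ are equivalent under $\sim_{r_0}$. In the first two cases this follows from Lemma 6.1 and closedness. In the third, their patches are equal constants. In each case, every value of $u$ on $B(\gamma(t),s)$ is also taken on $\gamma([t-s,t+s])$. Since $r\le r_0$ for $t$ near $t_0$, Lemma 4.1 gives (9).

Consider the pairs $(f_{x,r},\bar\phi_{y,r})$ with $|y|+r\le R'$ and $x\sim_r\gamma(y_1)$, together with their transposes. They form a matching. At radius $0$ we have $f(x)=\phi(y_1)$. A short step from $x$ is answered by a horizontal step from $y$, using (1) and (9). A step from $y$ is answered using (1), since $\gamma$ is $1$-Lipschitz. Hence $f_{0,R'}\approx\bar\phi_{0,R'}$. Letting $R'\to R$ gives $f\approx\bar\phi$. □

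### 6.2 Images Without an Anchor

A closed set has *positive reach* if all points within some fixed positive distance of it have a unique nearest point in it. We use two known facts.

- If $L$ is closed, $z\in L$, and every point of $B(z,\eta)$ has a unique nearest point in $L$, then $L\cap B(z,\eta/4)$ is connected and has positive reach [12, Lemma 3.4].
- A nonempty connected planar set with positive reach and empty interior is a point or a $C^{1,1}$ curve, possibly with endpoints ([6]; see also [12, Section 1, (D)]).

*Proof of (iii)⇒(i).* We construct the ruling in three steps.

Step 1). Call $z$ *regular* if some smooth feature $w$ of radius less than $R-|z|$ has $\nabla w(z)\ne0$. Since $f$ has no anchor, Lemmas 5.1 and 4.1 show that the line $\ell(z)=\mathbb R\nabla w(z)$ does not depend on $w$. The regular set is open, and $\ell$ is continuous on it.

In the interior of their domains, smooth features are constant along curves orthogonal to $\ell$. By Lemma 4.2 the same holds for all features. This applies to $f$, and by Lemma 4.3 to $|\nabla w|$. Near $z$ we therefore have $|\nabla w|=b(w)$ with $b$ continuous and positive. Composing $w$ with a primitive of $1/b$ gives a phase whose gradient spans $\ell$.

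By Lemma 4.4(b) and the continuity of $\ell$, if a regular point $y$ sees a set $A$, then every shortest segment from $y$ to $A$ is parallel to $\ell(y)$.

Step 2). Let $z\in W_f$ be a point that is not regular. It sees some level set $A$ of $f$ with $a=d_A(z)>0$. Choose $\eta>0$ with $3\eta<a$ and $|z|+a+6\eta<R$. All points of $B(z,2\eta)$ see $A$ and have $d_A>\eta$. Put $r=a+2\eta$. By Lemma 4.4(a), for $t\le r$ the set
$$L_t=\{x\in X_r:d_A(x)\ge t\}$$
is a closed union of classes of $\sim_r$. Note that $B(z,2\eta)\subset X_r$.

Let $x\in B(z,\eta)\setminus L_t$, and let $[x,x^*]$ be a shortest segment to $L_t$, of length at most $\eta$. We claim that
$$d_A(x^*)=d_A(x)+|x-x^*|.\tag{10}$$
The point $x$ sees $L_t$. By Lemma 4.4(b), each interior point $y$ of the segment is regular, with $\ell(y)$ parallel to the segment. A shortest segment from $y$ to $A$ then lies on the same line. It is longer than $\eta$, so it passes through $x$ or $x^*$. It cannot pass through $x^*$, because $d_A(y)<t\le d_A(x^*)$. Hence $d_A(y)=d_A(x)+|x-y|$, and letting $y\to x^*$ gives (10).

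Equation (10) says that every shortest segment from $A$ to $x$ extends, in a straight line, to a shortest segment from $A$ to $x^*$. In particular $x$ is regular, by Lemma 4.4(b). As $z$ is not regular, $d_A$ cannot take a value $t>a$ on $B(z,\eta)$.

Step 3). Put $L=L_a$, so that $z\in L$. For $x\in B(z,\eta)\setminus L$, equation (10) applies to every nearest point $x^*$ of $L$. It shows that $x^*$ is unique, that $x$ is regular, and that $\ell(x)$ is spanned by $x-x^*$, hence by $\nabla d_L(x)$.

The set $M=L\cap B(z,\eta/4)$ has empty interior, since $d_A=a>0$ on it. By the two facts quoted above, near $z$ the set $M$ is the point $z$, a $C^{1,1}$ arc ending at $z$, or a $C^{1,1}$ arc through $z$. Also $d_L=d_M$ near $z$.

Near a non-endpoint of such an arc, close to $z$, the signed distance to the arc is a phase whose gradient spans $\ell$ off the arc. It extends $\ell$ continuously across the arc. The image $f$ is constant on the nonzero level curves of this phase, hence also on the arc.

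Thus regular points are dense in $W_f$, and $\ell$ extends continuously to all of $W_f$ except the points $z$ in the first two cases. These points form a discrete, relatively closed set, and they are foci in the sense of Definition 3.1. So $f$ is a grating. □

### 6.3 Proof of Theorem 3.1

By Proposition 6.1, a metamer of a grating is a grating, and two gratings are metamers exactly when they have the same profile.

Let $f\approx g$. If $f$ is not anchored, the first case holds. Otherwise take $\Omega=\Omega_f$ and the map $O$ of Theorem 5.1. Since $(g\circ O)_{x,r}=g_{Ox,r}\circ O$, the patches of $f$ and $g\circ O$ on $B(x,R-|x|)$ are metamers for all $x\in\overline\Omega$. For $x\in\partial\Omega$ they are not anchored, so they are gratings with the same profile. This is the second case.

Conversely, the first case implies $f\approx g$. In the second case we may assume that $O$ is the identity. Let $Z$ consist of all pairs of metamers, the pairs $(f_{x,r},g_{x,r})$ with $x\in\Omega$ and $|x|+r\le R$, and their transposes. Pairs of radius $0$ in $Z$ are equal.

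Let $x\in\Omega$ and $|x'-x|\le s\le r\le R-|x|$. If $x'\in\Omega$, the step to $x'$ in one image is answered by the same step in the other. If not, the segment $[x,x']$ meets $\partial\Omega$ at a point $q$. Put $s'=|q-x|$. Then $r-s'\le R-|q|$, so $f_{q,r-s'}\approx g_{q,r-s'}$ by Lemma 4.1. The remaining step, of length at most $s-s'$, is answered using (1). Thus $Z$ is a matching, and it contains $(f,g)$. □

## 7 Generic Images and Finite Architectures

Call an image $f$ *determined* if its only metamers are the images $f\circ O$ with $O\in O(2)$.

### 7.1 Generic Images

A *boundary disc* is a disc $B(x,R-|x|)$ with $|x|<R$.

**Corollary 7.1.** *If no boundary disc carries a nonconstant grating of $f$, then $f$ is determined.*

*Proof.* The gratings of $f$ appearing in Theorem 3.1 are constant, so they equal their metamers. In the second case, they and $\Omega$ together cover $B_R$. □

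For $f$ of class $C^2$ in the open disc, put $Jf=\det(\nabla f,\nabla|\nabla f|^2)$.

**Corollary 7.2.** *If $Jf$ does not vanish identically in the interior of any boundary disc, then $f$ is determined. This includes every real analytic image with $Jf\not\equiv0$. The determined images contain a dense $G_\delta$ subset of $\mathrm{Im}(R)$.*

*Proof.* Where $Jf\ne0$, the smooth features $f$ and $|\nabla f|^2$ have independent gradients, and their radius can be taken arbitrarily small. So the patch on every boundary disc is anchored, and Corollary 7.1 applies.

Let $F_k$ be the set of images having a grating on some boundary disc of radius $R/k$. A profile inherits the modulus of continuity of its image. Hence $F_k$ is closed, by the Arzelà–Ascoli theorem and Propositions 2.1 and 6.1.

The set $F_k$ contains no polynomial image with $Jf\not\equiv0$. Such images are dense, because $J(f+\epsilon x_1x_2)$ is a cubic in $\epsilon$ with leading coefficient $2(x_2^2-x_1^2)$. So $F_k$ is nowhere dense. Patches of gratings are gratings by Proposition 6.1, so every image outside $\bigcup_kF_k$ is determined. □

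### 7.2 Finite Architectures

A single architecture of small mesh satisfies the classification approximately.

**Proposition 7.1.** *For every $f\in\mathrm{Im}(R)$ and $\epsilon>0$ there is $\delta>0$ with the following property. If $g\in\mathrm{Im}(R)$ has the same response as $f$ in one architecture of mesh less than $\delta$, then $g$ is uniformly within $\epsilon$ of a metamer of $f$. If $f$ is determined, then $\|g-f\circ O\|_\infty<\epsilon$ for some $O\in O(2)$.*

*Proof.* Let $g^k$ have the same response as $f$ in architectures whose mesh tends to $0$. Let $\omega$ be the modulus of continuity of $f$, and fix a small $r>0$. For large $k$ the architecture contains a radius $\rho\in[r,2r]$. Each patch of $g^k$ of radius $\rho$ has the same range as a patch of $f$, so its oscillation is at most $\omega(4r)$.

Two points of $B_R$ within distance $r$ lie in two intersecting discs of radius $\rho$ contained in $B_R$. The values of $g^k$ at these points therefore differ by at most $2\omega(4r)$. So the sequence $(g^k)$ is equicontinuous. By Proposition 2.1, each of its limit points is a metamer of $f$. □

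The error cannot be removed, even for a determined image.

**Example 7.1.** The image $f=(1+x_1x_2)/2$ on $B_1$ is determined, by Corollary 7.2. Fix any architecture. Every disc of radius $r_2$ containing $0$ has points with $x_1x_2>0$ and points with $x_1x_2<0$. By compactness there is $\epsilon>0$ such that, on each disc of radius $r_2$ meeting $B_\epsilon$, the maximum of $x_1x_2$ exceeds $\epsilon^2$ and the minimum is below $-\epsilon^2$.

Now change $f$ inside $B_\epsilon$, keeping it continuous and keeping its values there in $f(B_\epsilon)$. The range on every disc of radius $r_2$ is unchanged, so by Lemma 2.1 the response is unchanged. Each single architecture thus has a blind spot at this saddle, which is why Definition 2.2 refers to all architectures.

## References

[1] F. Anselmi, L. Rosasco, and T. Poggio. On invariance and selectivity in representation learning. *Inf. Inference*, 5:134–158, 2016.

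[2] A. Bietti and J. Mairal. Group invariance, stability to deformations, and complexity of deep convolutional representations. *J. Mach. Learn. Res.*, 20, 2019.

[3] J. Bouvrie, T. Poggio, L. Rosasco, S. Smale, and A. Wibisono. Generalization and properties of the neural response. Technical report MIT-CSAIL-TR-2010-051, MIT, 2010.

[4] J. Bouvrie, L. Rosasco, and T. Poggio. On invariance in hierarchical models. *Advances in Neural Information Processing Systems*, 22:162–170, 2009.

[5] J. Bruna, A. Szlam, and Y. LeCun. Signal recovery from pooling representations. *Proc. ICML*, 2014.

[6] G. Crasta and I. Fragalà. On the characterization of some classes of proximally smooth sets. *ESAIM Control Optim. Calc. Var.*, 22:710–727, 2016.

[7] J. Freeman and E. P. Simoncelli. Metamers of the ventral stream. *Nat. Neurosci.*, 14:1195–1201, 2011.

[8] M. Hennessy and R. Milner. Algebraic laws for nondeterminism and concurrency. *J. ACM*, 32:137–161, 1985.

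[9] V. Kapovitch and A. Lytchak. Structure of submetries. *Geom. Topol.*, 26, 2022. arXiv:2007.01325.

[10] C. Lange. Orbifolds from a metric viewpoint. *Geom. Dedicata*, 209:43–57, 2020.

[11] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55:257–266, 1986.

[12] J. Rataj and L. Zajíček. On the structure of sets with positive reach. *Math. Nachr.*, 290, 2017. arXiv:1604.08841.

[13] J. Serra. *Image Analysis and Mathematical Morphology.* Academic Press, 1982.

[14] S. Smale, L. Rosasco, J. Bouvrie, A. Caponnetto, and T. Poggio. Mathematics of the neural response. CBCL paper, MIT, November 2008 (whose numbering we follow); *Found. Comput. Math.*, 10:67–91, 2010.

[15] D. Sukhorebska. Submetry onto one-dimensional space. arXiv:2604.20562, 2026.
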